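\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}

\title{\bf Zero-Error Delta Memory:\\ A Short Proof of the Constructive Chunk-WY Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chunkwise training of delta-rule attention depends on a compact formula for a product of transitions. For $A_t=\Lambda_t-u_tr_t^*$, the constructive chunk-WY theorem of \citet{zhang2026} gives recursively defined factors with
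\[
A_t\cdots A_1=\Gamma_t-Y_tM_tW_t^*.
\]
We prove it with one two-factor block product and one subtraction. A delta memory that is fed its own predictions makes no correction, so its state starting from $I$ is the pure decay $\Gamma_t$. The same inputs starting from $0$ produce $Y_tM_tW_t^*$. The difference of the two states is therefore the transition product. The proof covers arbitrary $\Lambda_t$, including singular ones, and uses no sums, triangular systems, or inverses. The same block product also gives the chunk write summary in closed form.
\end{abstract}

\section{Introduction}

Delta-rule layers are defined \emph{token by token} but trained \emph{chunk by chunk}. The link between the two descriptions is a WY representation, which writes a product of transitions as a cheap matrix minus a low-rank term \citep{bischof1987,yang2024}.

Semidirect Fourier Delta Attention (SFDA), introduced by \citet{zhang2026}, adds phases to Kimi Delta Attention (KDA) \citep{kimi2025}. Its state obeys
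\begin{equation}
S_t=(I-\beta_tk_tk_t^*)\Lambda_tS_{t-1}+\beta_tk_tv_t^*,
\qquad
\Lambda_t=\diag(\alpha_t\odot e^{i\theta_t}).
\label{eq:sfda}
\end{equation}
Each transition has the form $A_t=\Lambda_t-u_tr_t^*$. Zhang's main result, Theorem~4.2 of that paper, lists update rules for four matrices $\Gamma_t,Y_t,W_t,M_t$ and asserts that
\begin{equation}
P_t:=A_t\cdots A_1=\Gamma_t-Y_tM_tW_t^*.
\label{eq:goal}
\end{equation}
The original proof multiplies out both sides and matches the terms. Proofs of related formulas pass through a triangular linear system. This raises a question:
\begin{quote}
Is there a reason for \eqref{eq:goal} that requires neither the expansion nor the linear system?
\end{quote}

There is one. The two terms on the right of \eqref{eq:goal} are states of the same memory, fed the same values and started at $I$ and at $0$. Subtracting them removes the values and leaves $P_t$.

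\paragraph{Contributions.}
The theorem is Zhang's, and this note concerns its proof.
\begin{enumerate}[leftmargin=*]
    \item We identify $\Gamma_t$ as a state sequence with zero prediction error, and the columns of $W_t$ as the values that produce it.
    \item We deduce the full theorem, with Zhang's factors, in a few lines (Theorem~\ref{thm:main}). The proof invokes no lemma and no outside result.
    \item We obtain the companion kernel theorems on closure, affine transfer, and prefix outputs by the same block multiplication.
\end{enumerate}

\section{Background}

\subsection{Decay-plus-rank-one transitions}

Let $\F\in\{\R,\C\}$, and let ${}^*$ denote the conjugate transpose. Throughout,
\[
A_t=\Lambda_t-u_tr_t^*,
\qquad
\Lambda_t\in\F^{d\times d},\quad u_t,r_t\in\F^d.
\]
We write $A_{t:j}=A_t\cdots A_j$ and $P_t=A_{t:1}$, with empty products equal to $I$. A matrix product with inner dimension $0$ is a zero matrix.

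\subsection{Relation to earlier proofs}

Zhang's induction step \citep[Appendix~A.4]{zhang2026} has three parts. It first expands the new product into four terms. With the subscript $t-1$ omitted, these are
\begin{equation}
(\Lambda_t-u_tr_t^*)(\Gamma-YMW^*)
=\Lambda_t\Gamma-\Lambda_tYMW^*-u_tr_t^*\Gamma+u_tr_t^*YMW^*.
\label{eq:old}
\end{equation}
It then expands the product of the three block matrices $Y_t$, $M_t$, $W_t^*$ into three terms. Finally, it compares the two expansions.

Two other routes are used for related layers. One defines auxiliary vectors recursively and stacks their equations into a triangular system \citep{yang2024,kimi2025}. The other sums successive differences of partial products and also arrives at a triangular system \citep[Lemma~A.1]{qian2026}. Both express the middle factor through an inverse. To reach Zhang's statement, one must still identify that inverse with the recursively defined $M_t$. Table~\ref{tab:routes} lists the steps in each route.

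\begin{table}[h]
\centering
\small
\caption{Routes to the constructive chunk-WY theorem.}
\label{tab:routes}
\begin{tabular}{p{0.25\linewidth}p{0.65\linewidth}}
\toprule
Route & Steps needed to reach Theorem~\ref{thm:main}\\
\midrule
Direct expansion & Expand \eqref{eq:old}; expand a three-factor block product; match terms.\\
Auxiliary vectors & Prove a sum formula for $P_t$; form and invert a triangular system; identify the result with the recursive factors.\\
Successive differences & Telescope the partial products, with decay inserted; form and invert a triangular system; identify the result with the recursive factors.\\
This note & Compute a two-factor block product; subtract two solutions of one recurrence.\\
\bottomrule
\end{tabular}
\end{table}

\section{Zero-Error Delta Memory}
\label{sec:runs}

This section explains where the proof comes from. The proof of Theorem~\ref{thm:main} can be checked without it.

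\begin{definition}[Run]
A run with values $v_1,v_2,\ldots\in\F^m$ is a sequence $S_0,S_1,\ldots\in\F^{d\times m}$ such that
\begin{equation}
S_t=A_tS_{t-1}+u_tv_t^*.
\label{eq:run}
\end{equation}
\end{definition}

\paragraph{Two runs with the same values.}
If $S_t$ and $S_t'$ share their values, then $S_t-S_t'=A_t(S_{t-1}-S_{t-1}')$, and so
\begin{equation}
S_t-S_t'=P_t(S_0-S_0').
\label{eq:difference}
\end{equation}
Thus $P_t$ is the run from $I$ minus the run from $0$, whatever the values in $\F^d$ are. We may choose them to make the first run easy to compute.

\paragraph{Choosing the values.}
In prediction-error form, \eqref{eq:run} reads
\[
S_t=\Lambda_tS_{t-1}+u_t\,(v_t^*-r_t^*S_{t-1}).
\]
Start from $S_0=I$ and let each value equal the current prediction, $v_t^*=r_t^*S_{t-1}$. The error vanishes at every step, so the state is $\Gamma_t=\Lambda_t\cdots\Lambda_1$ and the values are $v_t=\Gamma_{t-1}^*r_t$. These vectors are the columns of Zhang's factor $W_t$.

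\section{Main Kernel Theorems}

We keep the order and numbering of \citet[Section~4]{zhang2026}. Theorem~\ref{thm:closure} treats two factors. Theorem~\ref{thm:main} is the main result and does not depend on it.

\begin{theorem}[Block-WY closure; Zhang]
\label{thm:closure}
For $i\in\{a,b\}$, take $\Gamma_i\in\F^{d\times d}$, $Y_i,W_i\in\F^{d\times n_i}$, and $M_i\in\F^{n_i\times n_i}$, and put $Q_i=\Gamma_i-Y_iM_iW_i^*$. Then $Q_bQ_a=\Gamma_b\Gamma_a-YMW^*$ with
\[
Y=\begin{bmatrix}\Gamma_bY_a&Y_b\end{bmatrix},
\qquad
W=\begin{bmatrix}W_a&\Gamma_a^*W_b\end{bmatrix},
\qquad
M=\begin{bmatrix}M_a&0\\-M_bW_b^*Y_aM_a&M_b\end{bmatrix}.
\]
\end{theorem}

\begin{proof}
Block multiplication gives $YM=\begin{bmatrix}Q_bY_aM_a&Y_bM_b\end{bmatrix}$. Hence
\[
YMW^*=Q_b(\Gamma_a-Q_a)+(\Gamma_b-Q_b)\Gamma_a=\Gamma_b\Gamma_a-Q_bQ_a.\qedhere
\]
\end{proof}

\begin{theorem}[Constructive chunk-WY recursion; Zhang]
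\label{thm:main}
Take any $\Lambda_t\in\F^{d\times d}$ and $u_t,r_t\in\F^d$, and put $A_t=\Lambda_t-u_tr_t^*$. Starting from $\Gamma_0=I$ and empty matrices $Y_0,W_0\in\F^{d\times0}$, $M_0\in\F^{0\times0}$, define
\begin{align*}
\Gamma_t&=\Lambda_t\Gamma_{t-1},
&
W_t&=\begin{bmatrix}W_{t-1}&\Gamma_{t-1}^*r_t\end{bmatrix},\\
Y_t&=\begin{bmatrix}\Lambda_tY_{t-1}&u_t\end{bmatrix},
&
M_t&=\begin{bmatrix}M_{t-1}&0\\-r_t^*Y_{t-1}M_{t-1}&1\end{bmatrix}.
\end{align*}
Then, for every $t\ge0$,
\[
A_t\cdots A_1=\Gamma_t-Y_tM_tW_t^*.
\]
After $C$ steps we have $Y_C,W_C\in\F^{d\times C}$, $M_C\in\F^{C\times C}$, and $\rank(Y_CM_CW_C^*)\le C$.
\end{theorem}

\begin{proof}
Consider the recurrence
\begin{equation}
X_t=A_tX_{t-1}+u_tr_t^*\Gamma_{t-1}.
\label{eq:common}
\end{equation}
The sequence $\Gamma_t$ solves it, because $A_t+u_tr_t^*=\Lambda_t$. So does $Y_tM_tW_t^*$, because
\begin{equation}
Y_tM_t=\begin{bmatrix}A_tY_{t-1}M_{t-1}&u_t\end{bmatrix}
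\label{eq:key}
\end{equation}
by block multiplication, and $W_t^*$ is $W_{t-1}^*$ with the row $r_t^*\Gamma_{t-1}$ appended. The difference of the two solutions starts at $I$ and is multiplied on the left by $A_t$ at step $t$, so it equals $A_t\cdots A_1$.

Each step adds a column to $Y$ and to $W$, and a row and column to $M$. This gives the sizes and the rank bound.
\end{proof}

\paragraph{Where the saving comes from.}
The left block of \eqref{eq:key} is $(\Lambda_t-u_tr_t^*)Y_{t-1}M_{t-1}$. The new row of $M_t$ therefore has one job: it turns the $\Lambda_t$ in $Y_t$ into $A_t$. After this, both terms of \eqref{eq:goal} are advanced by the same affine map. The expansion \eqref{eq:old} is never formed, and there are no cross terms to match.

\begin{corollary}[SFDA and KDA]
\label{cor:sfda}
For $u_t=\beta_tk_t$ and $r_t=\Lambda_t^*k_t$, a product of $C$ transitions from \eqref{eq:sfda} equals $\Gamma_C-Y_CM_CW_C^*$, and the SFDA states form a run with values $v_t$. The case $\theta_t=0$ is KDA.
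\end{corollary}

\begin{proof}
We have $(I-\beta_tk_tk_t^*)\Lambda_t=\Lambda_t-u_tr_t^*$ and $\beta_tk_tv_t^*=u_tv_t^*$. Thus \eqref{eq:sfda} is \eqref{eq:run}, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{theorem}[Affine chunk transfer in closed form]
\label{thm:affine}
Let $V_t=\begin{bmatrix}v_1&\cdots&v_t\end{bmatrix}$. The run from $0$ with these values is $Y_tM_tV_t^*$, and the run from any $S_0$ is
\begin{equation}
S_t=P_tS_0+Y_tM_tV_t^*=\Gamma_tS_0+Y_tM_t\,(V_t^*-W_t^*S_0).
\label{eq:transfer}
\end{equation}
\end{theorem}

\begin{proof}
Multiplying \eqref{eq:key} on the right by $V_t^*$ shows that $Y_tM_tV_t^*$ satisfies \eqref{eq:run}, and it vanishes at $t=0$. The first equality in \eqref{eq:transfer} is then \eqref{eq:difference}. The second is Theorem~\ref{thm:main}.
\end{proof}

In particular, the write summary that Zhang's Algorithm~1 computes by a second pass through the chunk is $Y_CM_CV_C^*$, a product of matrices already available.

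\begin{corollary}[Prefix outputs]
For each position $t$ in a chunk and each query $q_t\in\F^d$, the output $o_t=S_t^*q_t$ is
\[
o_t=S_0^*\Gamma_t^*q_t+(V_t-S_0^*W_t)M_t^*Y_t^*q_t.
\]
\end{corollary}

\begin{proof}
Apply the adjoint of \eqref{eq:transfer} to $q_t$.
\end{proof}

\begin{remark}[Scope]
Zhang states Theorem~\ref{thm:main} for diagonal or aligned block-phase $\Lambda_t$, and observes that this structure matters only for cost. The proof above covers these cases, including zero decay gates, as well as the singular and noncommuting shifts that Zhang uses for bounded stacks.
\end{remark}

\section{Related Work}

\paragraph{WY representations.}
\citet{bischof1987} introduced the two-factor WY form for Householder products. An update like \eqref{eq:key}, which applies the new transition to the old columns and appends one more, goes back to that work. The bordered triangular middle factor is due to \citet{schreiber1989}, and \citet{joffrain2006} discuss its description as an inverse. The factors studied here, and the statements of Theorems~\ref{thm:closure} and~\ref{thm:main}, are from \citet{zhang2026}.

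\paragraph{Chunkwise delta rules.}
\citet{yang2024} applied WY representations to DeltaNet. Scalar and channel-wise decay were added by \citet{yang2025} and \citet{kimi2025}. For those layers, formulas equivalent to \eqref{eq:transfer} are standard. \citet{cirone2025} derive higher-rank versions from flow equations. \citet{hatamizadeh2026} remove the decay by rescaling the state, which requires the decay to be invertible.

\paragraph{Telescoping.}
The closest earlier argument that we know is Lemma~A.1 of \citet{qian2026}, which treats $\Lambda_t=I$. It introduces the matrix $F$ with columns $A_{t:j+1}u_j$ and uses successive differences to obtain
\[
P_t=I-FW_t^*,
\qquad
F(I+T)=\begin{bmatrix}u_1&\cdots&u_t\end{bmatrix},
\]
where $T$ is the strictly lower triangular part of $(r_i^*u_j)_{i,j}$. The middle factor is defined as $(I+T)^{-1}$. In that setting $F$ equals our $Y_tM_t$. More generally, unrolling our two runs recovers the classical telescoping, or discrete Duhamel, formula
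\[
\Gamma_t-P_t=\sum_{j=1}^tA_{t:j+1}(\Lambda_j-A_j)\Gamma_{j-1}.
\]
The two proofs thus rest on the same algebraic fact. Ours does without the partial products, the matrix $T$, the identity for $F(I+T)$, and the inversion. It also handles decay with no additional step.

\paragraph{Comparison with an error-free trajectory.}
Subtracting an exact solution from an iteration is a standard device. For Kaczmarz's method, a relative of the delta rule, the fact that a sweep fixes exact solutions is expressed by the identity $Q+RA=I$ of \citet{tanabe1971}. There $A$ is the system matrix, $Q$ is the product of the projections, and $R$ maps a right-hand side to the result of one sweep from zero. Our argument replaces the fixed solution by the moving one $\Gamma_t$. For a different purpose, \citet[Appendix~C.2]{loo2026} also build delta-rule targets from the memory's own reads, so that a correction vanishes at a fixed point.

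\section{Limitations and Open Problems}

\paragraph{The theorem was already elementary.}
Zhang's proof is short, so the saving is small in absolute length. Our proof still contains an induction, namely that $\Delta_t=A_t\Delta_{t-1}$ and $\Delta_0=I$ imply $\Delta_t=P_t$, and its ingredients are classical. What we add is the observation that the two terms of Zhang's formula separately solve \eqref{eq:common}.

\paragraph{No systems claim.}
All identities here are in exact arithmetic, and we ran no experiments. We do not address Zhang's question of whether a fused SFDA kernel can match the speed of KDA.

\end{document}
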